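# Approximating Truncated SVD Solutions With MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-norm (MN) refinement of Liu, Milzarek and Roosta subtracts a multiple of the residual from the final MINRES iterate and returns $A^\dagger b$. We ask what it returns when $A$ is ill-conditioned and MINRES is stopped early. In exact arithmetic, for every Hermitian system and every truncation level, we bound the distance from the truncated SVD solution to one refined iterate, selected by a scalar test. The constants are absolute. We then consider Gaussian white noise, eigenvalues $j^{-\beta}$ and a Hölder source condition. Refined MINRES attains the minimax rate uniformly in the dimension if and only if $\beta>1$. Plain MINRES does so for no $\beta$, however it is stopped. Bordering $A$ with one row and column extends the optimality of refined MINRES to $\beta>1/2$.

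## 1 Introduction

We study the problem
$$\min_{x\in\mathbb C^d}\|b-Ax\|^2,$$
where $A$ is Hermitian, possibly indefinite, and has many eigenvalues near zero. If $b$ is noisy, then $A^\dagger b$ is dominated by noise. The standard substitute is the truncated SVD (TSVD) solution
$$x^\alpha=\sum_{|\lambda_j|>\alpha}\frac{\langle u_j,b\rangle}{\lambda_j}\,u_j,$$
where the $u_j$ are orthonormal eigenvectors of $A$ with eigenvalues $\lambda_j$. For large $d$, one would like to match its accuracy without computing eigenvectors.

Let $x_t$ be the iterates of MINRES [14], started at zero, and let $r_t=b-Ax_t$. Liu, Milzarek and Roosta [12] introduced the MN refinement
$$\hat x_t=x_t-\frac{\langle r_t,x_t\rangle}{\|r_t\|^2}\,r_t\qquad(\hat x_t=x_t\text{ if }r_t=0),$$
and proved that it gives $A^\dagger b$ at termination. Analogous termination results hold for GMRES [3] and for conjugate direction methods [11].

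In [12] the refinement is also applied early, to a deblurring problem with over a million unknowns. After 30 iterations it turns a poor image into one comparable to that from about 240 iterations of LSMR. The termination theorem does not explain this, because the desired image is not $A^\dagger b$. Can the subtraction of a single vector make MINRES as accurate as TSVD, and for which matrices?

For noise of bounded norm, Nemirovskii [13] and Hanke [5] proved optimal rates for methods of conjugate gradient type. Hanke treats indefinite problems through the range-restricted method MR-II. Under white noise, whose norm grows like $\sqrt d$, such bounds deteriorate with the dimension. The regularizing effect of plain MINRES is examined in [6, 8, 9], and [6, 8] attribute its weakness to the noise in its Krylov subspace.

White noise has been analyzed for conjugate gradients on the normal equation (CGNE), which uses two matrix-vector products per iteration [1, 7]. The closest result to ours is that of Hucker and Reiß [7]. They prove minimax rates for interpolated CGNE iterates when the singular values decay like $j^{-\beta}$ with $\beta>1/2$. To our knowledge, no such result is available for refined MINRES.

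**Contributions.**

- For every Hermitian system and every $\alpha>0$, we bound $\|\hat x_t-x^\alpha\|$ at a computable integer index $t$ (Theorem 1). The part $b_L$ of $b$ that TSVD discards enters only through $\|Ab_L\|$ and the signed quantity $\langle b_L,Ab_L\rangle$.
- For positive semi-definite (PSD) systems, we prove lower bounds that cover all iterates (Theorem 2). They show that the signed term cannot be dropped, and that plain MINRES pays for all of $\|b_L\|$.
- For real symmetric systems with Gaussian white noise, we obtain a risk bound with absolute constants (Theorem 3). For eigenvalues $j^{-\beta}$ and large enough $d$, we find the exact order of the best achievable risk for plain MINRES, and for refined MINRES when $\beta\ne1$ (Theorem 4). The threshold for refined MINRES is $\beta=1$, and a bordering device lowers it to $1/2$.

Section 2 contains the deterministic analysis, Section 3 treats white noise, and Section 4 concludes.

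### Notation and definitions

Arithmetic is exact throughout, and $C$ denotes an absolute constant that may change from line to line. Given $\alpha>0$, put $L=[-\alpha,\alpha]$ and $H=\mathbb R\setminus L$. We write $v_L$ for the component of a vector $v$ in the eigenspaces with eigenvalues in $L$.

Let $\mu$ be the measure that places mass $|\langle u_j,b\rangle|^2$ at each $\lambda_j$. Let $n$ be the number of its distinct nonzero atoms. Denote by $\mathcal P_t$ the real polynomials of degree at most $t$ that vanish at zero. The $L^2(\mu)$ inner product is definite on $\mathcal P_n$.

For $0\le t\le n$, we have $x_t=q_t(A)b$ and $r_t=p_t(A)b$. Here $p_t=1-\lambda q_t$ is the unique element of $1+\mathcal P_t$ such that
$$\int p_tf\,d\mu=0\quad\text{for all }f\in\mathcal P_t.\tag{1}$$
The polynomial $p_n$ vanishes at every nonzero atom, so $x_n$ is the final iterate.

Put $a_t=q_t(0)$. Since $q_t-a_tp_t\in\mathcal P_t$, (1) gives $\langle r_t,x_t\rangle=a_t\|r_t\|^2$. Hence
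$$\hat x_t=x_t-a_tr_t=\hat q_t(A)b,\qquad\text{where}\quad 1-\lambda\hat q_t=(1+a_t\lambda)p_t.\tag{2}$$

For a polynomial $p$ with $p(0)=1$, define $a(p)=-p'(0)$ and $\omega(p)^2=2p'(0)^2-p''(0)$. If $p=\prod_i(1-z_i\lambda)$, then
$$a(p)=\sum_iz_i,\qquad\omega(p)^2=a(p)^2+\sum_iz_i^2.\tag{3}$$
In particular, $a(p_t)=a_t$. We write $\omega_t=\omega(p_t)\ge0$, which is well defined by Lemma 1 below.

**Definition 1.** The index $t(\alpha)$ is the largest $t\le n$ such that $\omega_j\le1/(2\alpha)$ for all $j\le t$.

The test is cheap, because $\omega_t^2=2\bigl(q_t(0)^2+q_t'(0)\bigr)$. Every vector in the MINRES recurrences has the form $c_0b+c_1Ab+\cdots$, and multiplication by $A$ maps $(c_0,c_1)$ to $(0,c_0)$. Carrying these pairs along costs $O(1)$ scalar operations per iteration. The index $t(\alpha)$ is recognized at most one iteration after it is reached.

## 2 Truncated SVD solutions in MINRES

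We begin with two lemmas on polynomials. The first combines Nemirovskii's device of dividing out a zero of the residual polynomial [13] with the interpolation between iterates used in [7]. The second replaces the monotonicity and convexity of residual polynomials near zero, which fail when $A$ is indefinite.

**Lemma 1.** *Let $0\le t<n$ and $s\in[0,1]$. Put $p=(1-s)p_t+sp_{t+1}$ and $m=\|r_t-r_{t+1}\|^2$. All zeros of $p$ are real, and they are positive if $A$ is PSD. Every zero $\theta$ satisfies*
$$\int\frac{\lambda\,p(\lambda)^2}{\theta-\lambda}\,d\mu=s(1-s)m.\tag{4}$$

*Proof.* The polynomial $\Delta=p_{t+1}-p_t$ lies in $\mathcal P_{t+1}$ and is orthogonal to $\mathcal P_t$. It is therefore zero or of degree exactly $t+1$. Let $f$ be a real polynomial with $f(0)=0$ and the same leading term as $p$. Then $f-s\Delta\in\mathcal P_t$, and (1) gives
$$\int pf\,d\mu=s\int\bigl(p_{t+1}-(1-s)\Delta\bigr)\Delta\,d\mu=-s(1-s)m\le0.$$

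If $\theta$ were a non-real zero, we could take $f=\lambda^2p/((\lambda-\theta)(\lambda-\bar\theta))$, for which $pf\ge0$. Then $p$ would vanish at all $n$ nonzero atoms as well as at $\theta$, contradicting $\deg p\le n$.

For a real zero, $f=\lambda p/(\lambda-\theta)$ gives (4). If $A$ is PSD and $\theta<0$, this choice has $pf\ge0$ on the support of $\mu$, and the same contradiction follows. ∎

**Lemma 2.** *Let $p=\prod_i(1-z_i\lambda)$ with real $z_i$, and put $a=a(p)$ and $\omega=\omega(p)$. Then*
$$1-\omega^2\lambda^2\le(1+a\lambda)p(\lambda)\le1\qquad\text{for }\omega|\lambda|\le1.\tag{5}$$
*Suppose also that $a\ge0$ and $\omega>0$. Then $z=\max_iz_i$ lies in $(0,\omega]$, and the polynomial $\psi=p^2/(1-z\lambda)$ satisfies*
$$|\psi(\lambda)-1|\le4\omega|\lambda|\qquad\text{for }\omega|\lambda|\le\tfrac12,\tag{6}$$
$$0\le\psi(\lambda)\le e\,(1+\omega\lambda)e^{-\omega\lambda}\qquad\text{for }0\le\lambda\le1/z.\tag{7}$$

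*Proof.* For real numbers $y_k\le1$, put $S=\sum y_k$ and $Y=(\sum y_k^2)^{1/2}$. We claim that
$$1-Y^2\le e^S\prod_k(1-y_k)\le(1+Y)e^{-Y}\le1.\tag{8}$$
Each factor $(1-y_k)e^{y_k}$ lies in $[0,1]$ and is at least $1-y_k^2$, which gives the lower bound. Each factor is also at most $(1+|y_k|)e^{-|y_k|}$. The function $v\mapsto\sqrt v-\log(1+\sqrt v)$ is concave and vanishes at zero, so it is subadditive. This gives the upper bound.

For $(1+a\lambda)p$, the numbers $y_k$ are $-a\lambda$ and the $z_i\lambda$. By (3), $S=0$ and $Y=\omega|\lambda|$, which proves (5).

The claim about $z$ follows from (3). Put $u=\omega|\lambda|\le1/2$. For the factors of $\psi$ we have $|S|=|2a-z||\lambda|\le2u$ and $Y^2\le2u^2$. Thus $(1-2u^2)e^{-2u}\le\psi\le e^{2u}$, which implies (6).

On $[0,1/z]$, (8) yields
$$0\le p\le(1+a\lambda)p\le(1+\omega\lambda)e^{-\omega\lambda},\qquad0\le\frac{p}{1-z\lambda}\le e^{(z-a)\lambda}\le e.$$
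Multiplying these bounds gives (7). ∎

### 2.1 Hermitian and skew-Hermitian systems

Put $W(v)=5v(1+v/6)e^{-v/6}$ and
$$\mathcal E=\int_HW(|\lambda|/\alpha)\,d\mu+\frac{|\langle b_L,Ab_L\rangle|}{\alpha}+\frac{2\|Ab_L\|^2}{\alpha^2}.$$
The first term accounts for eigenvalues just above the cut-off, and its weight decays exponentially further out. The other two terms tolerate a large $b_L$, provided that it belongs to sufficiently small eigenvalues.

**Theorem 1 (MN Refinement and Truncated SVD).** *For every Hermitian $A$, every $b$ and every $\alpha>0$,*
$$\|\hat x_{t(\alpha)}-x^\alpha\|^2\le\frac{5\,\mathcal E}{\alpha^2}.$$

*Proof.* First let $t\le t(\alpha)$, so that $|a_t|\le\omega_t\le1/(2\alpha)$. By (2) and (5), $|\hat q_t|\le|\lambda|/(4\alpha^2)$ on $L$. By (2), $|\hat q_t-1/\lambda|\le3|p_t|/(2\alpha)$ on $H$. Hence
$$\|\hat x_t-x^\alpha\|^2\le\frac9{4\alpha^2}\int_Hp_t^2\,d\mu+\frac{\|Ab_L\|^2}{16\alpha^4}.\tag{9}$$
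It therefore suffices to prove that, for $t=t(\alpha)$,
$$\int_Hp_t^2\,d\mu\le2\mathcal E.\tag{10}$$
If $t=n$, the integral vanishes. So assume that $t<n$.

*Choice of an intermediate polynomial.* The function $h(s)=\omega((1-s)p_t+sp_{t+1})^2$ is a polynomial of degree at most two. It is nonnegative on $[0,1]$ by Lemma 1 and (3). Thus
$$\frac1{4\alpha^2}<h(1)=3h(0)-8h(\tfrac14)+6h(\tfrac12)\le9\max\{h(0),h(\tfrac12)\}.$$
Since $h(0)\le1/(4\alpha^2)$, there is an $s\in[0,1/2]$ for which $p=(1-s)p_t+sp_{t+1}$ satisfies
$$\frac1{6\alpha}\le\omega(p)\le\frac1{2\alpha}.$$

Replacing $A$ by $-A$ changes the sign of $a(p)$ and leaves $\omega(p)$ and (10) unchanged. So assume $a(p)\ge0$, and take $z$ and $\psi$ from Lemma 2. Since $z\le1/(2\alpha)$, equation (4) with $\theta=1/z$ gives
$$\int\lambda\psi\,d\mu=\frac{s(1-s)m}{z}\ge2\alpha s^2m.\tag{11}$$

*Small eigenvalues.* Writing $\lambda\psi=\lambda+\lambda(\psi-1)$ and using (6), we obtain
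$$\int_L\lambda\psi\,d\mu\le|\langle b_L,Ab_L\rangle|+\frac2\alpha\|Ab_L\|^2.\tag{12}$$

*Large eigenvalues.* We claim that
$$\tfrac23\alpha p^2+\lambda\psi\le\alpha W(|\lambda|/\alpha)\quad\text{on }H.\tag{13}$$
If $\lambda<-\alpha$ or $\lambda>1/z$, then $\lambda\psi=-p^2/(z-1/\lambda)$ and $0<z-1/\lambda\le3/(2\alpha)$. The left side of (13) is then nonpositive. If $\alpha<\lambda\le1/z$, then $p^2\le\psi$, so the left side is at most $\frac53\lambda\psi$. In this case (13) follows from (7) and $\omega(p)\ge1/(6\alpha)$.

Integrating (13) and combining it with (11) and (12) gives
$$\tfrac23\int_Hp^2\,d\mu+2s^2m\le\mathcal E.$$
Finally, the triangle and Cauchy–Schwarz inequalities yield
$$\Bigl(\int_Hp_t^2\,d\mu\Bigr)^{1/2}\le\Bigl(\int_Hp^2\,d\mu\Bigr)^{1/2}+s\sqrt m\le\sqrt{(\tfrac32+\tfrac12)\mathcal E},$$
which is (10). ∎

For skew-Hermitian $A$, the theorem applies to the pair $(iA,ib)$, which has the same TSVD solutions. Letting $\alpha\to0$ recovers the identity $\hat x_n=A^\dagger b$ of [12]. The next result extends that identity to matrices that are only numerically singular.

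**Corollary 1 (Numerically Singular Systems).** *Let $A$ be Hermitian and $0<\epsilon\le1/100$. Suppose that every eigenvalue satisfies $|\lambda_j|\le\epsilon$ or $|\lambda_j|\ge1$. Let $A_0$ result from setting the small eigenvalues to zero, and put $\alpha=1/(8\log(1/\epsilon))$. Then*
$$\|\hat x_{t(\alpha)}-A_0^\dagger b\|\le C\sqrt\epsilon\,\log^{3/2}(1/\epsilon)\,\|b\|.$$

*Proof.* We have $\epsilon\le\alpha<1$, so $x^\alpha=A_0^\dagger b$. Since $W(v)\le Ce^{-v/8}$, we also have $\mathcal E\le C\epsilon\|b\|^2/\alpha$. ∎

### 2.2 Positive semi-definite systems

For PSD $A$, Lemma 1 shows that the zeros of $p_t$ are positive. Consequently,
$$\omega_t^2\le2a_t^2,\qquad\text{and}\qquad1-a_t\lambda\le p_t(\lambda)\le1\quad\text{if }\lambda\ge0\text{ and }a_t\lambda\le1.\tag{14}$$
We now show that every iterate either fails to resolve the level $\alpha$ or has a norm inflated by $b_L$.

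**Theorem 2 (Lower Bounds for All Iterates).** *Let $A$ be PSD, $\alpha>0$ and $0\le t\le n$.*

1. *If $a_t\le1/(2\alpha)$, then $\alpha q_t(\alpha)$ and $\alpha\hat q_t(\alpha)$ lie in $[0,1/2]$.*
2. *If $a_t>1/(2\alpha)$, then*
$$\|x_t\|^2\ge\frac{\|b_L\|^2}{9\alpha^2},\qquad\|\hat x_t\|^2\ge\frac{\langle b_L,Ab_L\rangle}{96\alpha^3}.$$

*Proof.* The first part follows from (14), (2) and (5). In the second, $\langle r_t,x_t\rangle=a_t\|r_t\|^2$ implies $\|r_t\|\le2\alpha\|x_t\|$. Hence
$$\|b_L\|\le\|r_t\|+\alpha\|x_t\|\le3\alpha\|x_t\|.$$

For the refined iterate, put $w_i=r_{i-1}-r_i$ and $m_i=\|w_i\|^2$. By (1), $\langle r_i,r_j\rangle=\|r_{\max(i,j)}\|^2$. Thus $w_1,\dots,w_t,r_t$ are mutually orthogonal, and $\langle w_i,r_j\rangle=m_i$ for $j<i$.

Also by (1), the polynomials $p_0,\dots,p_{n-1}$ are orthogonal with respect to $\lambda\,d\mu$. Their squared norms $\rho_j=\int\lambda p_j^2\,d\mu$ are positive, because $\deg p_j<n$. Since $\lambda(q_i-q_{i-1})=p_{i-1}-p_i$, expansion in this basis gives
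$$q_i-q_{i-1}=m_i\sum_{j<i}\frac{p_j}{\rho_j}.$$
Put $\sigma_i=\sum_{j<i}1/\rho_j$. Evaluation at zero gives $a_i-a_{i-1}=m_i\sigma_i\ge0$. For $i\le t$, it follows that
$$\langle w_i,\hat x_t\rangle=\langle w_i,x_t\rangle=m_i\sum_{l\le t}m_l\sigma_{\min(i,l)}\ge m_ia_i.$$
Bessel's inequality now yields $\|\hat x_t\|^2\ge\sum_{i\le t}m_ia_i^2$.

Let $k\le t$ be the first index with $a_k>1/(2\alpha)$. By (14), $p_j\ge1/2$ on $[0,\alpha]$ for $j<k$. For $i\le k$, we therefore have
$$\sigma_i=\int\lambda\Bigl(\sum_{j<i}\frac{p_j}{\rho_j}\Bigr)^2d\mu\ge\frac{\sigma_i^2}4\langle b_L,Ab_L\rangle.$$
Hence $m_i\ge\frac14(a_i-a_{i-1})\langle b_L,Ab_L\rangle$. The result follows from
$$\sum_{i\le k}a_i^2(a_i-a_{i-1})\ge\frac{a_k^3}3>\frac1{24\alpha^3}.\qquad∎$$

**Example 1.** Let $A=\operatorname{diag}(1,\epsilon)$ and $b=(\gamma,1)$, with $\gamma=\sqrt\epsilon/20$. Then $A_0^\dagger b=(\gamma,0)$. By Theorem 2 with $\alpha=1$, each $\hat x_t$ has first entry at most $\gamma/2$ or norm at least $2\gamma$. Its error is thus at least $\sqrt\epsilon/40$. So Corollary 1 is sharp up to the logarithmic factor, whatever stopping rule is used.

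For PSD matrices we can also cap the number of iterations. The proof uses the standard combination of deflation with a Fejér polynomial; compare the efficiency estimates in [5].

**Proposition 1.** *Let $A$ be PSD with $\lambda_1\ge\dots\ge\lambda_d$. Let $k\ge1$ and $\ell\ge0$ be integers with $\lambda_{\ell+1}>0$, and put $N=\ell+k\lfloor\sqrt{\lambda_{\ell+1}/\alpha}\rfloor$. Then Theorem 1 holds at the index $\min\{t(\alpha),N\}$, with $W(v)$ replaced by $W(v)+v^{-2k}$.*

*Proof.* We may assume that $N<t(\alpha)$. Put $J=\lfloor\sqrt{\lambda_{\ell+1}/\alpha}\rfloor+1$, and define a polynomial $F$ of degree $J-1$ by
$$F(\lambda_{\ell+1}\sin^2\vartheta)=\frac{\sin^2(J\vartheta)}{J^2\sin^2\vartheta}.$$
Then $f=F^k\prod_{j\le\ell}(1-\lambda/\lambda_j)$ belongs to $1+\mathcal P_N$, and $|f|\le\min\{1,\alpha/\lambda\}^k$ on the spectrum. By (14), $p_N^2\ge1-\lambda/\alpha$ on $[0,\alpha]$. Residual minimality gives
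$$\int_Hp_N^2\,d\mu\le\int_Hf^2\,d\mu+\int_L(1-p_N^2)\,d\mu\le\int_H(\alpha/\lambda)^{2k}\,d\mu+\frac{\langle b_L,Ab_L\rangle}\alpha.$$
Now apply (9). ∎

## 3 Regularized solutions in MINRES under white noise

In this section $A$ is real symmetric, $x^\star\in\mathbb R^d$ is unknown, and
$$b=Ax^\star+\delta\xi,\qquad\xi\sim\mathcal N(0,I_d).$$
We write $\xi_j=\langle u_j,\xi\rangle$, with real eigenvectors $u_j$.

### 3.1 Symmetric and bordered systems

The noise contributes $\delta^2\sum_{\lambda_j\in L}\lambda_j$ to the mean of $\langle b_L,Ab_L\rangle$. Theorem 1 allows indefinite matrices and respects cancellation in this term. We can therefore offset the contribution with one artificial eigenvalue of the opposite sign.

Given a real $\tau\ne0$ and $0<\epsilon\le\min\{\alpha,\alpha^2/|\tau|\}$, define the *bordered system*
$$A'=\begin{bmatrix}A&0\\0&-\epsilon\operatorname{sign}\tau\end{bmatrix},\qquad b'=\begin{bmatrix}b\\\delta\sqrt{|\tau|/\epsilon}\end{bmatrix}.$$
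Let $y_\alpha$ consist of the first $d$ entries of the refined iterate that Definition 1 selects for this system. For $\tau=0$ we do not border, so $y_\alpha=\hat x_{t(\alpha)}$. Put
$$B(\alpha)=\|e^{-|A|/(16\alpha)}x^\star\|,\qquad V(\alpha)=\sum_j\frac{\lambda_j^2}{(\lambda_j^2+\alpha^2)^2},\qquad T(\alpha)=\frac1{\alpha^3}\Bigl|\sum_{\lambda_j\in L}\lambda_j-\tau\Bigr|.$$

**Theorem 3 (MN Refinement under White Noise).** *There is an absolute constant $C_0$ with the following property. For all real symmetric $A$, all $x^\star$ and $\tau$, and all $\alpha>0$ and $\eta\ge1$, with probability at least $1-8e^{-\eta}$,*
$$\|y_\alpha-x^\star\|^2\le C_0\Bigl[B(\alpha)^2+\delta^2\Bigl(V(\alpha)+T(\alpha)+\frac\eta{\alpha^2}\Bigr)\Bigr].$$
*The same bound, with $\eta=1$, holds for $\mathbb E\|y_\alpha-x^\star\|^2$.*

*Proof.* Bordering appends a zero to $x^\alpha$, subtracts $\delta^2\tau$ from $\langle b_L,Ab_L\rangle$, and adds at most $\delta^2\alpha^2$ to $\|Ab_L\|^2$. By Theorem 1, it suffices to bound $\|x^\alpha-x^\star\|^2+\mathcal E/\alpha^2$, with these changes made in $\mathcal E$. We have
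$$\|x^\alpha-x^\star\|^2=\|x_L^\star\|^2+\delta^2\sum_{\lambda_j\in H}\frac{\xi_j^2}{\lambda_j^2}.$$
Expanding $b_L=Ax_L^\star+\delta\xi_L$ also gives
$$\frac1{\alpha^3}\Bigl|\langle b_L,Ab_L\rangle-\delta^2\sum_{\lambda_j\in L}\lambda_j\xi_j^2\Bigr|\le2\|x_L^\star\|^2+\frac{\delta^2\|A\xi_L\|^2}{\alpha^4}.$$

Put $c_j=\lambda_j^2/(\lambda_j^2+\alpha^2)^2$. Then $\lambda_j^{-2}\le4c_j$ on $H$ and $\lambda_j^2\alpha^{-4}\le4c_j$ on $L$. Together with $v^2W(v)\le Ce^{-v/8}$, these estimates yield
$$\|x^\alpha-x^\star\|^2+\frac{\mathcal E}{\alpha^2}\le C\Bigl[B(\alpha)^2+\delta^2\bigl(V(\alpha)+T(\alpha)+\alpha^{-2}+|Z_1|+|Z_2|\bigr)\Bigr],\tag{15}$$
where
$$Z_1=\sum_jc_j(\xi_j^2-1),\qquad Z_2=\alpha^{-3}\sum_{\lambda_j\in L}\lambda_j(\xi_j^2-1).$$

The inequality of Laurent and Massart [10, Lemma 1], applied to the positive and negative parts of a real vector $g$, shows that
$$\Bigl|\sum_jg_j(\xi_j^2-1)\Bigr|\le4\bigl(\|g\|_2\sqrt\eta+\|g\|_\infty\eta\bigr)$$
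with probability at least $1-4e^{-\eta}$. The weights of both $Z_1$ and $Z_2$ satisfy $\|g\|_\infty\le\alpha^{-2}$ and $\|g\|_2^2\le4\alpha^{-2}V(\alpha)$. Hence $|Z_1|+|Z_2|\le C(V(\alpha)+\eta\alpha^{-2})$ with probability at least $1-8e^{-\eta}$. Integrating this tail bound gives the statement in expectation. ∎

**Remark 1.** The quantity $B(\alpha)^2+\delta^2V(\alpha)$ is at most a constant times the risk of the Tikhonov solution $(A^2+\alpha^2I)^{-1}Ab$. Apart from the term $\delta^2/\alpha^2$, the only additional cost in Theorem 3 is thus the trace term $\delta^2T(\alpha)$.

### 3.2 Sharp rates

Fix $\beta,\nu>0$ and $0<\delta\le1$. Suppose that $|\lambda_j|=j^{-\beta}$ and that $x^\star$ belongs to the source set $X=\{|A|^\nu w:\|w\|\le1\}$. Put
$$D=\delta^{-2/(2\beta\nu+2\beta+1)},\qquad R_*=D^{-2\beta\nu},$$
and assume that $d\ge4D$. It is classical that the minimax mean squared error over $X$, among all estimators, has order $R_*$, and that TSVD with about $D$ terms attains it [2]. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$ and $\nu$.

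To cover every stopping rule, including those that know $x^\star$, define for the unbordered system
$$R=\sup_{x^\star\in X}\mathbb E\min_t\|x_t-x^\star\|^2,\qquad\hat R=\sup_{x^\star\in X}\mathbb E\min_t\|\hat x_t-x^\star\|^2.$$

**Theorem 4 (Rates for Plain, Refined and Bordered MINRES).** *In the setting above, the choice $\alpha=D^{-\beta}$ gives $\sup_{x^\star\in X}\mathbb E\|y_\alpha-x^\star\|^2\lesssim R_*$ in each of the following cases:*

- *(a) $\beta>1$ and $\tau=0$;*
- *(b) $1/2<\beta<1$ and $\tau=\operatorname{tr}A$;*
- *(c) $\beta>1/2$ and $\tau=\sum_{\lambda_j\in L}\lambda_j$.*

*Suppose in addition that $A$ is positive definite. Then:*

1. *For every $\beta>0$, $R\asymp\min\{1,\delta^2d\}^{\nu/(\nu+1)}$.*
2. *For $\beta>1$, $\hat R\asymp R_*$. This rate is attained within $(\lceil\nu\rceil+2)D^{\beta/(\beta+2)}$ iterations.*
3. *For $\beta<1$, $\hat R\asymp\min\{1,\delta^2d^{1-\beta}\}^{2\nu/(2\nu+3)}$.*
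4. *For $\beta=1$, $\hat R\gtrsim\min\{1,\delta^2\log d\}$.*

*Proof. Upper bounds.* On $X$ we have $B(\alpha)\lesssim\alpha^\nu$. Let $\alpha=D^{-\beta}$. For $\beta>1/2$,
$$V(\alpha)\le\sum_{j<D}j^{2\beta}+D^{4\beta}\sum_{j\ge D}j^{-2\beta}\lesssim D^{2\beta+1}.$$
The quantity $\alpha^3T(\alpha)$ is at most $\sum_{j\ge D}j^{-\beta}$ in case (a), at most $\sum_{j<D}j^{-\beta}$ in case (b), and zero in case (c). Thus $T(\alpha)\lesssim D^{2\beta+1}$ in each case. Since $\delta^2D^{2\beta+1}=R_*$, Theorem 3 proves the first assertion.

For the iteration count, apply Proposition 1 with $k=\lceil\nu\rceil+1$ and $\ell=\lfloor D^{\beta/(\beta+2)}\rfloor$. Then $N\le(k+1)D^{\beta/(\beta+2)}$. The extra weight $v^{-2k}$ adds at most $\alpha^{2\nu}+4\delta^2V(\alpha)$ to the mean of $\mathcal E/\alpha^2$, so the rate is unchanged.

In parts 1 and 3, the iterate with $t=0$ has error at most one. For part 3, note that $V(\alpha)+T(\alpha)+\alpha^{-2}\le3\alpha^{-3}\operatorname{tr}A$ for $\alpha\le1$, and that $\operatorname{tr}A\asymp d^{1-\beta}$. Take $\alpha^{2\nu+3}=\min\{1,\delta^2d^{1-\beta}\}$.

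For part 1, let $t=t(\alpha)$. By (5), $|p_t|\le2$ on $L$. Hence (2) and (10) give
$$\|x_t-\hat x_t\|^2=a_t^2\|r_t\|^2\le\frac{\mathcal E+2\|b_L\|^2}{2\alpha^2}.$$
We have $\mathbb E\|b_L\|^2\le\alpha^{2\nu+2}+\delta^2d$, and both $V(\alpha)$ and $T(\alpha)$ are at most $d/\alpha^2$. By (15), $\mathbb E\|x_t-x^\star\|^2\lesssim\alpha^{2\nu}+\delta^2d/\alpha^2$. Take $\alpha^{2\nu+2}=\min\{1,\delta^2d\}$.

*Lower bounds.* Fix an integer $1\le k\le d/2$ and put $S_k=\sum_{j>k}\lambda_j$. Let $x^\star=\gamma u_k$, where $\gamma>0$ is given by
$$\gamma^2=\min\Bigl\{\lambda_k^{2\nu},\frac{\delta^2S_k}{768\lambda_k^3}\Bigr\}.$$
Then $x^\star\in X$. The sum $\sum_{j>k}\lambda_j\xi_j^2$ has mean $S_k$ and second moment at most $3S_k^2$. By the Paley–Zygmund inequality and independence, the event
$$\xi_k\le0\quad\text{and}\quad\sum_{j>k}\lambda_j\xi_j^2\ge S_k/2$$
has probability at least $1/24$.

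On this event, apply Theorem 2 at the level $\lambda_k$. For every $t$, either $\langle u_k,\hat x_t\rangle\le\gamma/2$ or $\|\hat x_t\|^2\ge\delta^2S_k/(192\lambda_k^3)\ge4\gamma^2$. In both cases the error is at least $\gamma/2$. The same argument applies to $x_t$, using $\sum_{j>k}\xi_j^2$. Therefore
$$\hat R\gtrsim\min\{\lambda_k^{2\nu},\,\delta^2S_k\lambda_k^{-3}\},\qquad R\gtrsim\min\{\lambda_k^{2\nu},\,\delta^2d\,\lambda_k^{-2}\}.$$

For parts 1–3, take $k=\lceil\alpha^{-1/\beta}\rceil$, with the $\alpha$ chosen in the corresponding upper bound. In each case $D^{-\beta}\le\alpha\le1$, so $k\le2D\le d/2$ and $\lambda_k\asymp\alpha$. Since $S_k\gtrsim\max\{k^{1-\beta},d^{1-\beta}\}$, the lower bounds match the upper bounds. For part 4, take $k=1$. ∎

For positive definite $A$ and fixed $\delta$, consider refining the discretization, so that $d\to\infty$. In the worst case over $X$, the best plain iterate is eventually no better, up to a constant, than the estimate zero. The same holds for the refined iterates if $\beta\le1$. If $\beta>1$, refined MINRES remains minimax optimal, and its iteration count is of smaller order than the number $D$ of eigenvectors that TSVD uses.

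### 3.3 Choosing the truncation level

The level $D^{-\beta}$ depends on the smoothness $\nu$. The selection principle of Goldenshluger and Lepski [4] removes this dependence, given $\delta$ and the functions $V$ and $T$, or upper bounds for them.

Let $A\ne0$ be real symmetric. Fix $\tau$, $\eta\ge1$ and the levels $\alpha_k=2^{-k}\|A\|$ for $0\le k\le K$. If $\tau\ne0$, use an $\epsilon$ that is admissible for $\alpha_K$. A single MINRES run then produces all the vectors $y_{\alpha_k}$. Define
$$M_k^2=C_0\delta^2\max_{i\le k}\Bigl\{V(\alpha_i)+T(\alpha_i)+\frac{\eta+2\log(i+1)}{\alpha_i^2}\Bigr\},\qquad G_k=\max_{k\le l\le K}\bigl(\|y_{\alpha_k}-y_{\alpha_l}\|-2M_l\bigr)_+,$$
and let $\hat k$ minimize $G_k+2M_k$.

**Corollary 2.** *With probability at least $1-14e^{-\eta}$,*
$$\|y_{\alpha_{\hat k}}-x^\star\|\le5\min_{k\le K}\bigl(\sqrt{C_0}\,B(\alpha_k)+M_k\bigr).$$

*Proof.* Put $B_k=\sqrt{C_0}B(\alpha_k)$. By Theorem 3 and a union bound, $\|y_{\alpha_k}-x^\star\|\le B_k+M_k$ for all $k$, with the stated probability. The sequence $B_k$ is nonincreasing and $M_k$ is nondecreasing, so $G_k\le2B_k$ on this event. For every $k$,
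$$\|y_{\alpha_{\hat k}}-y_{\alpha_k}\|\le G_{\min(k,\hat k)}+2M_{\max(k,\hat k)}\le2(G_k+2M_k)\le4(B_k+M_k).$$
The triangle inequality completes the proof. ∎

In cases (a) and (b) of Theorem 4, we have $M_k^2\lesssim\eta\delta^2\alpha_k^{-2-1/\beta}$. If $\alpha_K\le\delta$, the grid contains a level within a factor two of $D^{-\beta}$. With the stated probability, the squared error is then $\lesssim\eta R_*$. This needs neither knowledge of $\nu$ nor an upper bound on $d$. The rule of [7] needs such a bound, but it is sequential, whereas ours iterates past the index that it selects.

## 4 Conclusions

The MN refinement was designed to remove a null-space component at termination. We have shown that, for Hermitian systems, it also makes early-stopped MINRES approximate TSVD solutions. Under white noise with positive eigenvalues $j^{-\beta}$, it yields dimension-independent minimax rates exactly when the trace stays bounded. One artificial eigenvalue weakens this requirement to a bounded Frobenius norm.

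Our constants are not optimized, and we have not tested the stopping rule numerically. The rule differs from the test on $\|Ar_t\|$ used in the experiments of [12]. The analysis does not cover complex-symmetric MINRES or finite precision.
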